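# The Price of Fully Proper Online Learning with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baby and Wang (2022) compete with sequences that stay in a convex set and have total variation at most $C$. Their proper learner obeys the first constraint, and their analysis uses its freedom to ignore the second. We ask how much total variation the learner itself needs. For any bound $R$ above the unconstrained optimal rate, we show that regret $R(C)$ is attainable for all $C$ at once with total variation $S$ if and only if, up to constants,

$$S\ \gtrsim\ \log_+\frac{n}{R(0)}+\Big(n\int_{R(C)\le n}\frac{C\,dC}{R(C)}\Big)^{1/2}.$$

For $C\ge1$ the minimax regret is therefore $\Theta(\min\{n,\ n^{1/3}C^{2/3}+nC^2/S^2\})$, which is linear whenever $S=O(C)$. For $S\le n^{1/3}$, adapting to an unknown $C$ costs a factor $\Theta(\log S)$. If the labels are a trend plus independent noise, these obstacles disappear: a learner can attain the optimal rate up to logarithms while never moving more than the trend.

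## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal D$ and then sees a loss $f_t$, for $t=1,\dots,n$. Its dynamic regret against a sequence $u_{1:n}$ in $\mathcal D$, and the total variation of that sequence, are

$$\mathrm{Reg}_n(u)=\sum_{t=1}^n \big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{TV}(u)=\sum_{t=2}^n\|u_t-u_{t-1}\|.$$

For strongly convex losses, Baby and Wang (2022) obtain regret $\tilde O(n^{1/3}C^{2/3}\vee1)$ against the class $\{u:u_t\in\mathcal D,\ \mathrm{TV}(u)\le C\}$. Their learner stays in $\mathcal D$ and does not know $C$.

Its trajectory need not belong to that class, however. Section 3.1 of their paper traces the negative terms in their analysis to this asymmetry: only the comparator is limited in total variation. Is the asymmetry necessary, and if so, how large must it be?

Call a learner **$S$-proper** if it stays in $\mathcal D$ and has $\mathrm{TV}(x)\le S$ on every loss sequence. It **attains** a nondecreasing function $R:[0,\infty)\to(0,\infty]$, called a **profile**, if $\mathrm{Reg}_n(u)\le R(\mathrm{TV}(u))$ for all losses and comparators. Our results are as follows.

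- An integral test determines, up to universal constants, which profiles an $S$-proper learner can attain (Theorem 1).
- For $1\le C\ll n$, the rate $n^{1/3}C^{2/3}$ requires moving $(n/C)^{1/3}$ times as far as the comparator, and this suffices (Corollary 2). Adaptation to $C$, which is free without a budget, has a logarithmic price (Corollary 3).
- The test extends to non-smooth strongly convex losses. It is dimension-free on convex sets with the Euclidean norm, and has sharp dimension dependence on boxes with $L_1$ variation (Theorems 4 and 5).
- With well-specified stochastic labels, no excess movement is needed (Theorem 6).

**Notes on scope.** The horizon is known to the learner. All constants in the upper bounds are universal. For general losses, the constants in the lower bounds depend on the diameter of $\mathcal D$ relative to the ratio of gradient bound to curvature.

## 2 Related Work

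**Dynamic regret with curved losses.** The rate $n^{1/3}C^{2/3}$ for adversarial losses is due to Baby and Wang (2021, 2022). Zhang, Zhao and Sugiyama (2025), Y. Wang et al. (2026), and Wang, Zhao and Zhou (2026) simplify the analysis and improve the dimension dependence. These results place no limit on the learner's movement.

**Hard movement budgets.** G. Wang et al. (2021) study the constraint $\mathrm{TV}(x)\le S$ for static regret. For strongly convex losses they prove a bound of the form $ne^{-\Omega(S)}+O(\log n)$ using shifted step sizes, which we borrow for our initialization. Patel (2026) studies when sublinear dynamic regret is feasible under a budget for convex Lipschitz losses, and gives rates above the feasibility threshold. For those losses, the analysis of Zinkevich (2003) gives $O(n(1+C)/S+S)$. We show that curvature squares the ratio $C/S$.

**Priced movement.** The closest work is Li and Zhang (2026). For strongly convex losses and $\kappa\ge1$, they bound $\mathrm{Reg}_n(u)+\kappa\,\mathrm{TV}(x)$ by $O(\kappa\log n+n^{1/3}(\kappa C\log n)^{2/3})$. They prove a lower bound matching up to logarithms by repeating random labels in blocks.

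Optimizing $\kappa$ in their lower bound already gives the lower half of Corollary 2, and we use the same blocks. Our new lower-bound step is to show how the costs of different values of $C$ add up. A priced upper bound does not by itself limit movement, because regret can be very negative, so our upper bound uses a different algorithm. As a by-product, Lemma 11 removes their factor $\log^{2/3}n$.

**Related techniques.** Data-driven forgetting is classical in adaptive control (Fortescue et al., 1981). Raising a threshold as a budget runs out is standard for online knapsack problems (Zhou et al., 2008). In offline regression, Donoho (1995) and Davies and Kovac (2001) give estimators that are, with high probability, no rougher than the truth. Theorem 6 is an online counterpart, using restarts in the spirit of Baby and Wang (2019).

## 3 The basic case: Squared loss games

In each round the learner predicts $x_t\in[-1,1]$, sees $y_t\in[-1,1]$, and pays $(y_t-x_t)^2$. Throughout, $K$ is a universal constant that may change between statements, and $\log_+=\max\{\log,0\}$. Define

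$$R^\circ(C)=\log(en)+n^{1/3}C^{2/3},\qquad 
I(R)=\log_+\frac n{R(0)}+\Big(n\int_{\{C:\,R(C)\le n\}}\frac{C\,dC}{R(C)}\Big)^{1/2}.$$

Even without a budget, the minimax regret is $\Omega(\min\{n,R^\circ(C)\})$. So nothing is lost by assuming $R\ge R^\circ$.

**Theorem 1 (integral test).** *Let $R\ge R^\circ$ be a profile.*

*(a) There is a deterministic $K I(R)$-proper learner that attains $KR$.*

*(b) If an $S$-proper learner attains $R$, then $I(68R)\le200S$. This also holds for randomized learners whose two guarantees hold in expectation against oblivious adversaries.*

**Corollary 2 (minimax rate).** *Let $\rho(n,C,S)$ be the minimax regret of $S$-proper learners against $\mathrm{TV}(u)\le C$. Then*

$$\frac1K\min\Big\{n,\ R^\circ(C)+\frac{nC^2}{S^2}+ne^{-KS}\Big\}\le\rho(n,C,S)\le K\min\Big\{n,\ R^\circ(C)+\frac{nC^2}{S^2}+ne^{-S/K}\Big\}.$$

*In particular, $\rho(n,C,S)=\Theta(\min\{n,\ n^{1/3}C^{2/3}+nC^2/S^2\})$ for $C\ge1$.*

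**Corollary 3 (price of adaptation).** *Let $2\le S\le n^{1/3}$, so that $\rho(n,C,S)=\Theta(nC^2/S^2)$ for $1\le C\le S$. The least $\alpha$ for which a single $S$-proper learner has regret at most $\alpha nC^2/S^2$ against $\mathrm{TV}(u)\le C$, for every $C\ge1$, is $\Theta(\log S)$.*

### 3.1 Key insight behind Theorem 1

The following informal calculation explains the integral. Cut time into about $S$ segments. In one segment, let the labels be random signs with bias $\pm\varepsilon$, each sign repeated so that only about $\varepsilon^{-2}$ independent draws occur.

The learner cannot identify the bias, which costs it about $n\varepsilon^2/S$. It can recover this loss by chasing the repeated labels, but that uses a constant amount of movement. The comparator moves only $O(\varepsilon)$.

With $k$ such segments, the adversary has $C\approx k\varepsilon$ and threatens regret $kn\varepsilon^2/S$. This exceeds $R(C)$ for $k$ up to about $nC^2/(S\,R(C))$. The adversary can run one such attack for each dyadic $C$, and the learner must pay for all of them. Hence $S\gtrsim\sum_{C\text{ dyadic}} nC^2/(S\,R(C))$, which is the integral test.

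### 3.2 Road map for the proof of Theorem 1

In the lower bound, negative regret earned at one scale might finance another. Lemma 8 rules this out by selecting scales whose block lengths are nondecreasing and then summing by parts.

The upper bound uses gradient descent with step size about $1/m_t$. Normally $m_t$ grows linearly, as in Hazan et al. (2007). When the iterate strays from its running average, the algorithm reduces $m_t$ and raises the threshold for doing so again. We state it for 1-strongly convex losses with subgradients of norm at most 1.

> **Anchored OGD.** Inputs: $M\ge m_1>0$ and a bounded nondecreasing function $\Gamma\ge0$ that vanishes near $0$.
>
> Put $\beta(\lambda)=12M\int_0^\lambda\Gamma(\ell)\,\ell^{-2}\,d\ell$. Start from any $x_1=a_1\in\mathcal D$ and $\lambda_1=0$. In round $t$:
>
> 1. Play $x_t$ and receive a subgradient $g_t$.
> 2. Set $m_t^+=m_t+\frac12$ and $a_{t+1}=(m_ta_t+\frac12x_t)/m_t^+$.
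> 3. Set $x_{t+1}=\Pi_{\mathcal D}(x_t-g_t/m_t^+)$.
> 4. Write $m(\lambda)=\min\{m_t^+,M\}\,e^{\beta(\lambda_t)-\beta(\lambda)}$. Let $\lambda_{t+1}$ be the least $\lambda\ge\lambda_t$ with $m(\lambda)\|x_{t+1}-a_{t+1}\|^2\le\lambda^2/M$. Set $m_{t+1}=m(\lambda_{t+1})$.

The threshold $\lambda$ is an online counterpart of the KKT multiplier in Baby and Wang's analysis. Each unit of comparator variation costs the learner about $3\lambda$, while raising the threshold to $\lambda$ earns it $3\int_0^\lambda\Gamma$ (Lemma 9). Matching $\Gamma$ to $R$ gives movement $O(I(R))$ and regret $O(R+I(R))$ (Lemma 10). A preliminary phase with priced movement then removes the additive term.

## 4 Guarantees for strongly convex losses

### 4.1 General convex decision sets

Let $\mathcal D\subset\mathbb R^d$ be compact and convex, and measure variation in the Euclidean norm.

**Assumption A1.** At every $x\in\mathcal D$, the loss $f_t$ supplies a vector $g$ with $\|g\|\le1$ such that $f_t(u)\ge f_t(x)+\langle g,u-x\rangle+\frac12\|u-x\|^2$ for all $u\in\mathcal D$.

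Any $H$-strongly convex problem with gradient bound $G$ takes this form when lengths are measured in units of $G/H$ and losses in units of $G^2/H$.

**Theorem 4.** *Under A1, let $R\ge R^\circ$ be a profile. Some $23I(R)$-proper learner attains $KR$. Conversely, if $\mathcal D$ has diameter $\Delta\in(0,1]$ and an $S$-proper learner attains $R$, then $I(544R/\Delta^2)\le400S/\Delta$.*

### 4.2 Box decision sets

Now take the geometry of Baby and Wang (2022). Here $\mathcal D=[-B,B]^d$, both variations are measured in $L_1$, and A1 requires only $\|g\|_\infty\le1$. Put

$$I_d(R)=d\log_+\frac{nd}{R(0)}+\Big(nd\int_{R(C)\le nd}\frac{C\,dC}{R(C)}\Big)^{1/2}.$$

**Theorem 5.** *Let $R$ be a profile with $R(C)\ge d\log(en)+d^{1/3}n^{1/3}C^{2/3}$. Some $23I_d(R)$-proper learner attains $KR$. Conversely, if $B\le\frac12$ and an $S$-proper learner attains $R$, then $I_d(136R/B^2)\le200S/B$.*

## 5 Guarantees for stochastic labels

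Let $y_t=\theta_t+\xi_t$, where $\theta_t\in[-1,1]$ is a fixed trend and the $\xi_t$ are independent, centered and $\sigma$-sub-Gaussian. The learner and the trend start from the same point, $x_1=\theta_0=0$. Put $w=1\vee\sigma\sqrt{2\log(2n^2/\delta)}$, and write $\bar y_J$ for the mean label on an interval $J$.

> After round $t$, look for an interval $J$ that ends at $t$, contains only rounds played since the last move, and satisfies $|\bar y_J-x_t|>2w/\sqrt{|J|}$.
>
> If there is none, stay. Otherwise choose one, move to the nearest point of $[\bar y_J-w/\sqrt{|J|},\ \bar y_J+w/\sqrt{|J|}]$, and clip to $[-1,1]$.

**Theorem 6.** *Let $C=\mathrm{TV}(\theta_{0:n})$, which the learner does not know. With probability at least $1-\delta$,*

$$\mathrm{TV}(x_{1:t+1})\le\mathrm{TV}(\theta_{0:t})\ \text{ for all }t\le n,\qquad \sum_{t=1}^n(x_t-\theta_t)^2\le10w^2+27\,n^{1/3}(w^2C)^{2/3}.$$

Up to logarithms, this is the optimal rate for unrestricted forecasters (Baby and Wang, 2019).

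## 6 Conclusion and future work

Against adversarial strongly convex losses, fast dynamic regret requires moving much farther than the comparator, and one integral determines how much farther. For a trend with independent noise, no excess movement is needed.

Two questions remain open here. One is the sharp dependence on the diameter when it is much smaller than $G/H$. The other is the corresponding test for exp-concave losses.

## A Preliminaries

Under A1 the losses are 1-Lipschitz. Adding the inequalities of A1 at two points shows that $\mathcal D$ has diameter at most 2. Also,

$$f_t(x_t)-f_t(u)\le r_t(u):=\langle g_t,x_t-u\rangle-\tfrac12\|x_t-u\|^2\le\tfrac12,$$

so regret never exceeds $n/2$.

Two reductions apply to squared loss games.

1. A randomized learner may be replaced by its mean prediction given the past labels. By Jensen's inequality, this increases neither expected loss nor expected movement.
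2. A learner that attains $R$ also attains it on every prefix $[1,T]$. To see this, continue with $y_t=u_t=u_T$, which adds nonnegative regret and no comparator variation.

## B Proofs for Section 3

### B.1 The lower bound

An **$(N,h)$-segment** consists of $Nh$ rounds. Independently of the past, draw $\theta\in[-1,1]$ from a prior. Then draw conditionally independent signs $Y_1,\dots,Y_N$ with mean $\theta$, and use each as the label for $h$ consecutive rounds.

**Lemma 7 (one segment).** *Let $s$ be the learner's expected movement inside the segment. Its expected regret there against $\theta$ is at least $h(v-4s)$, and at least $v$ when $h=1$, where:*

*(i) $v=\sum_{i=0}^{N-1}\frac2{3(i+2)}\ge\frac23\log(1+N/2)$ if $\theta$ is uniform on $[-1,1]$;*

*(ii) $v=\frac14$ if $\theta$ is uniform on $\{\pm\varepsilon\}$ with $\varepsilon=(2N)^{-1/2}$.*

*Proof.* Let $p_i$ be the first prediction in block $i$, made before $Y_i$ is seen. The loss is 4-Lipschitz, so replacing every prediction in block $i$ by $p_i$, for all $i$, changes the expected total by at most $4hs$. It changes nothing when $h=1$. Next,

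$$\mathbb E\big[(Y_i-p_i)^2-(Y_i-\theta)^2\big]=\mathbb E(p_i-\theta)^2\ge\mathbb E\,\mathrm{Var}(\theta\mid Y_{1:i-1}).$$

In case (i), the Beta posterior gives $\mathbb E\,\mathrm{Var}(\theta\mid Y_{1:i})=2/(3(i+2))$.

In case (ii), let $P_\pm$ be the two laws of $Y_{1:i}$. Then

$$\mathbb E\big(\mathbb E[\theta\mid Y_{1:i}]\big)^2=\varepsilon^2\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\varepsilon^2\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2\varepsilon^2\big(1-(1-\varepsilon^2)^{i/2}\big)\le2i\varepsilon^4.$$

So the expected posterior variances sum to at least $N\varepsilon^2-N^2\varepsilon^4=\frac14$. ∎

Taking $h=1$ recovers the known unconstrained bound $\Omega(\min\{n,R^\circ(C)\})$. Case (i) with $N=n$ gives the logarithm. For the other term, use $k=\lfloor\frac12\min\{n,n^{1/3}C^{2/3}\}\rfloor$ segments of type (ii) with $N=\lfloor n/k\rfloor$, provided $k\ge1$. The comparator then has variation at most $2k^{3/2}/\sqrt n\le C$, and the expected regret is at least $k/4$.

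**Lemma 8 (the scales add up).** *Suppose an $S$-proper learner attains $R\ge R^\circ$. Put $W_j=R(2^j)$ and $\mathcal J=\{j\in\mathbb Z:W_j\le n/68\}$. Then*

$$\log_+\frac n{14R(0)}\le12S,\qquad n\sum_{j\in\mathcal J}\frac{4^j}{W_j}\le2(850S)^2.$$

*Proof.* For the first inequality, assume $n>14R(0)$. Use one segment of type (i) with $h=\lceil6R(0)\rceil\le7R(0)$ and $N=\lfloor n/h\rfloor$. Lemma 7 gives $R(0)\ge h(v-4S)$. Since $v\ge\frac13$,

$$4S\ge v-\tfrac16\ge\tfrac v2\ge\tfrac13\log\frac n{2h}\ge\tfrac13\log\frac{n}{14R(0)}.$$

For the second inequality, assume $\mathcal J\ne\emptyset$. This set is bounded above because $R\ge R^\circ$.

**Selecting scales.** Call $j\in\mathcal J$ a *record* if $W_j/2^j\le W_l/2^l$ for all larger $l\in\mathcal J$. Let $A=\sum_{j\text{ record}}4^j/W_j$.

For any $j\in\mathcal J$, a minimizer $l$ of $W_l/2^l$ over $l\in\mathcal J$, $l\ge j$, is a record. It satisfies $4^j/W_j\le2^{j-l}\,4^l/W_l$. Summing over $j$ gives

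$$\sum_{j\in\mathcal J}4^j/W_j\le2A.\tag{1}$$

From one record to the next, $W_j$ at least doubles. Hence $\sum_{j\text{ record}}W_j\le n/34$. By the first inequality, the number of records is at most $\log_2(n/(34R(0)))\le18S$.

**The adversary.** Put $\tau=\sqrt{nA}/17$. For each record define $k_j=\tau4^j/(AW_j)$, so that $\sum_jk_j=\tau$. Visit the records with $k_j\ge1$ in increasing order. At record $j$, play $\lfloor k_j\rfloor$ segments of type (ii) with

$$N_j=\lceil8k_j^2/4^j\rceil,\qquad h_j=\lceil16W_j/k_j\rceil.$$

Since $W_j/k_j=(A/\tau)(W_j/2^j)^2$, the block lengths $h_j$ are nondecreasing.

**The construction fits in $n$ rounds.** By the definition of $k_j$,

$$\sum_{j\text{ record}}k_j^2W_j/4^j=\tau^2/A=n/289.$$

In particular $k_j^2\le n4^j/W_j\le W_j^2$, where the last step uses $R\ge R^\circ$. Thus $h_j\le17W_j/k_j$. The number of rounds used is at most

$$\sum_j17W_j\big(1+8k_j^2/4^j\big)\le\frac n2+\frac{136n}{289}<n.$$

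**Charging the movement.** Let the comparator equal $\theta$ on each segment. At record $i$ we have $|\theta|\le2^i/(4k_i)$. Its variation through the end of record $j$ is therefore at most $\sum_{i\le j}2^i/2\le2^j$.

Let $s_i$ be the learner's expected movement inside the segments of record $i$. The sums below run over visited records. Lemma 7 and the prefix guarantee give, for each visited $j$,

$$\sum_{i\le j}h_i\Big(\frac{\lfloor k_i\rfloor}4-4s_i\Big)\le W_j\le\frac{h_j\lfloor k_j\rfloor}8.$$

So every partial sum of $h_i(4s_i-\lfloor k_i\rfloor/8)$ is nonnegative. Summation by parts against the positive nonincreasing weights $1/h_i$ yields $\sum_i(4s_i-\lfloor k_i\rfloor/8)\ge0$. Therefore $\sum_i\lfloor k_i\rfloor\le32S$.

Adding the number of records gives $\tau\le50S$, that is, $nA\le(850S)^2$. Now apply (1). ∎

**Proof of Theorem 1(b).** If $C\in[2^j,2^{j+1})$ and $68R(C)\le n$, then $j\in\mathcal J$ and $R(C)\ge W_j$. Hence

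$$n\int_{68R\le n}\frac{C\,dC}{68R(C)}\le\frac{3n}{136}\sum_{j\in\mathcal J}\frac{4^j}{W_j}\le\frac3{68}(850S)^2\le(179S)^2.$$

The logarithmic term of $I(68R)$ is at most $12S$. ∎

### B.2 The upper bound

We work under A1, so this subsection also proves the upper bound of Theorem 4.

**Lemma 9 (Anchored OGD).** *Put $L=n/M+2\log(M/m_1)+2\beta(\infty)$. Then $\mathrm{TV}(x_{1:n+1})\le L$. For every $T\le n$ and every comparator with $\mathrm{TV}(u_{1:T})\le C$,*

$$\sum_{t=1}^Tr_t(u_t)\le4m_1+\frac L2+3\sqrt{2M}\,C+3\int_0^{\lambda_{T+1}}\big(C-\Gamma(\ell)\big)\,d\ell.$$

*Proof.* **Movement.** We have $\|x_{t+1}-x_t\|\le1/m_t^+\le2\log(m_t^+/m_t)$. Since $m_t\le M$, Step 4 gives

$$\log(m_t^+/m_{t+1})\le\frac1{2M}+\beta(\lambda_{t+1})-\beta(\lambda_t).$$

Telescoping yields $\sum_t1/m_t^+\le L$.

**The potential.** For a state $(x,a,m)$, write $V=m\|x-a\|^2$. At the start of round $t$, $V\le\lambda_t^2/M$. Step 2 multiplies $V$ by $m_t/m_t^+$. Step 3 increases $\sqrt V$ by at most $(m_t^+)^{-1/2}\le\sqrt2$. Step 4 does not increase $V$. So throughout the first $T$ rounds,

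$$V\le\Lambda:=\big(\lambda_{T+1}/\sqrt M+\sqrt2\big)^2.$$

The number $\Lambda$ is used only in the analysis. Let $F$ be the concave function with $F(0)=0$ and $F'(s)=\min\{1,\sqrt{\Lambda/s}\}$. Define

$$P(u)=F\big(m\|u-a\|^2\big)+\frac m2\big(\|u-x\|^2-\|u-a\|^2\big).$$

Write $s=m\|u-a\|^2$. The second term of $P$ equals $V/2-m\langle x-a,u-a\rangle$. Hence

$$\|\nabla P(u)\|\le2\sqrt{m\Lambda}+\sqrt{mV}\le3\sqrt{m\Lambda},\tag{2}$$

$$m\,\frac{\partial P}{\partial m}\ge\min\{s,\sqrt{\Lambda s}\}+\frac V2-\sqrt{Vs}\ge\frac V4.\tag{3}$$

The last step uses $(\sqrt s-\sqrt V/2)^2\ge0$ when $s\le\Lambda$, and $V\le\Lambda$ otherwise. Inequality (3) remains valid as $m$ decreases to 0, where $P$ vanishes. Thus $P\ge0$.

Now fix $u\in\mathcal D$ and follow $P(u)$ through one round.

**Step 2.** Put $z=\|u-x\|^2$ and $q=\frac m{2m^+}\|x-a\|^2$. The weighted variance identity shows that $s$ becomes $s+z/2-q$. So $P(u)$ changes by

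$$F(s+z/2-q)-F(s)+q/2\le F'(s)(z/2-q)+q/2.$$

If $F'(s)\ge\frac12$, this is at most $z/2$. Otherwise $s>4\Lambda\ge4V$, so $\|u-x\|\ge\|x-a\|$ and $q\le z/2$. The change is then at most $z/4+z/4$. In both cases it is at most $\frac12\|u-x_t\|^2$.

**Step 3.** Projection is nonexpansive, so $P(u)$ changes by at most $-\langle g_t,x_t-u\rangle+1/(2m_t^+)$.

**Step 4.** By (3), capping $m$ at $M$ does not increase $P(u)$. While the threshold $\ell$ runs through $[\lambda_t,\lambda_{t+1})$, we have $V\ge\ell^2/M$ and $d\log m=-12M\Gamma(\ell)\ell^{-2}d\ell$. By (3) again, $P(u)$ falls by at least $3\int_{\lambda_t}^{\lambda_{t+1}}\Gamma$.

**Summing.** Let $P_t$ be the potential at the start of round $t$. The three steps give

$$r_t(u)\le P_t(u)-P_{t+1}(u)+\frac1{2m_t^+}-3\int_{\lambda_t}^{\lambda_{t+1}}\Gamma.$$

Sum this with $u=u_t$. By (2), each $P_t$ is Lipschitz with constant $3\sqrt{M\Lambda}=3\lambda_{T+1}+3\sqrt{2M}$. Finally, $P_1(u_1)\le4m_1$ and $P_{T+1}\ge0$. ∎

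**Lemma 10 (tuning to a profile).** *Let $R$ be any profile with $I=I(R)<\infty$. From any starting point, some learner has $\mathrm{TV}(x_{1:n+1})\le20I$ and*

$$\mathrm{Reg}_T(u)\le8R(\mathrm{TV}(u))+11I\qquad\text{for all }T\le n\text{ and all }u.$$

*Proof.* If $R(0)>n/e$, a constant prediction suffices. Otherwise $\log(n/R(0))\ge1$. Put

$$\varphi=\frac{\mathbb 1\{R\le n\}}R,\qquad J=\int_0^\infty C\varphi(C)\,dC,\qquad Q=\sqrt{nJ}.$$

Run Anchored OGD with

$$M=\frac n{1+10Q},\qquad m_1=\min\{M,R(0)\},\qquad\Gamma(\ell)=\sup\{C:R(C)\le\min\{n,\ell C\}\},$$

where $\sup\emptyset=0$. Since $J<\infty$, the set $\{R\le n\}$ is bounded. So $\Gamma$ is bounded and vanishes near 0.

If $\Gamma(\ell)>C$, then $1/\ell\le C'\varphi(C')$ for some $C'>C$. Since $\varphi$ is nonincreasing, $C'\varphi(C')\le2\int_{C'/2}^{C'}\varphi\le2\int_{C/2}^\infty\varphi$. By Tonelli's theorem,

$$\int_0^\infty\frac{\Gamma(\ell)}{\ell^2}\,d\ell\le\int_0^\infty2\int_{C/2}^\infty\varphi(c)\,dc\,dC=4J.$$

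As $MJ\le Q/10$, we obtain

$$L\le1+10Q+2\log\frac n{R(0)}+96MJ\le20I.$$

Let $C=\mathrm{TV}(u)$. We may assume $R(C)\le n$, since regret is at most $n/2$. If $C>0$, then $\Gamma(\ell)\ge C$ for all $\ell\ge R(C)/C$. So the integral in Lemma 9 is at most $R(C)$, and the same holds trivially for $C=0$.

Also $J\ge C^2/(2R(C))$, which gives

$$3\sqrt{2M}\,C\le6\sqrt{MJ\,R(C)}\le Q+R(C).$$

The bound of Lemma 9 is therefore at most $4R(0)+10I+Q+4R(C)\le8R(C)+11I$. ∎

The next lemma aggregates these learners with the movement-penalized exponential weights of Li and Zhang (2026). We include the aggregation argument for completeness.

**Lemma 11 (priced movement).** *For each $\kappa\ge1$, some learner satisfies, for all $T\le n$ and all $u$,*

$$\mathrm{Reg}_T(u)+\kappa\,\mathrm{TV}(x_{1:T+1})\le K\Big(\kappa\log(e+n/\kappa)+n^{1/3}\big(\kappa\,\mathrm{TV}(u)\big)^{2/3}\Big).$$

*Proof.* **Experts.** Let $i^*=\lceil\log_2(1\vee n/\kappa)\rceil$. For $0\le i\le i^*$, put $C_i=(\kappa8^i/n)^{1/2}$. Let $R_i$ equal $\kappa2^i$ on $[0,C_i]$ and $\infty$ beyond. Then $I(R_i)\le\log_+(n/\kappa)+2^i$. Expert $i$, with predictions $x_t^i$, is the learner of Lemma 10 for $R_i$.

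Given $C=\mathrm{TV}(u)$, choose the least $i$ with $C_i\ge C$, or $i^*$ if there is none. Then $\kappa2^i\le\kappa+2n^{1/3}(\kappa C)^{2/3}$. This expert moves at most $20I(R_i)$ and has regret at most $8\kappa2^i+11I(R_i)$. When no $C_i\ge C$ exists, the regret bound holds because $n/2\le\kappa2^{i^*}$.

It thus suffices to construct a learner with, for every $i$,

$$\sum_{t\le T}\big(f_t(x_t)-f_t(x_t^i)\big)+\kappa\,\mathrm{TV}(x_{1:T+1})\le8\kappa\,\mathrm{TV}(x^i_{1:T+1})+64\kappa\log(i^*+1).\tag{4}$$

**Aggregation.** Start from uniform weights and play $x_t=\sum_ip_t^ix_t^i$. With $\eta=1/(64\kappa)$, update $p_{t+1}^i=p_t^ie^{-\eta z_t^i}/Z_t$, where $Z_t$ normalizes and

$$z_t^i=f_t(x_t^i)-f_t(x_t)+8\kappa\|x_{t+1}^i-x_t^i\|.$$

Note that $\eta|z_t^i|\le\frac12$. Let $\bar z_t$, $v_t$ and $b_t$ be the $p_t$-averages of $z_t^i$, $\|x_t^i-x_t\|^2$ and $\|x_{t+1}^i-x_t^i\|$. Strong convexity, Lipschitz continuity and the diameter bound give

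$$\bar z_t\ge\frac{v_t}2+8\kappa b_t,\qquad\sum_ip_t^i(z_t^i)^2\le2v_t+256\kappa^2b_t\le32\kappa\bar z_t.$$

Using $e^{-y}\le1-y+y^2$ for $|y|\le\frac12$, we get $Z_t\le e^{-\eta\bar z_t/2}$. Since $\prod_tZ_t\ge e^{-\eta\sum_tz_t^i}/(i^*+1)$,

$$\tfrac12\sum_t\bar z_t\le\sum_tz_t^i+64\kappa\log(i^*+1).$$

For the movement, write

$$x_{t+1}-x_t=\sum_ip_{t+1}^i(x_{t+1}^i-x_t^i)+\frac1{Z_t}\sum_ip_t^i\big(e^{-\eta z_t^i}-1\big)(x_t^i-x_t).$$

Its norm is at most $eb_t+e\eta(v_t+16\kappa b_t)\le\frac{5e}{32\kappa}\bar z_t\le\frac{\bar z_t}{2\kappa}$. Together with the bound on $\sum_t\bar z_t$, this proves (4). ∎

**Proof of the upper bounds in Theorems 1 and 4.** If $R(0)>n/e$, play a constant. Otherwise $I=I(R)\ge1$.

Run the learner of Lemma 11 with $\kappa=11$ until the first $T$ with $\mathrm{TV}(x_{1:T+1})\ge I$. Then switch to the learner of Lemma 10, started at $x_{T+1}$. The total movement is at most $I+2+20I\le23I$.

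Let $C=\mathrm{TV}(u)$. If no switch occurs, the regret is at most $KR^\circ(C)$. If it does, the regret is at most

$$\big(KR^\circ(C)-11I\big)+\big(8R(C)+11I\big)\le(K+8)R(C).$$

This proves the upper bound of Theorem 4. For Theorem 1(a), apply it to the losses $\frac12(z-y_t/2)^2$ on $[-\frac12,\frac12]$ and predict $x=2z$. Movement doubles and regret is multiplied by 8. ∎

### B.3 The corollaries

**Proof of Corollary 2.** For $W\ge R^\circ(C)$, let $R_W$ equal $W$ on $[0,C]$ and $\infty$ beyond. Then $I(R_W)=\log(n/W)+C\sqrt{n/(2W)}$ if $W\le n$, and $I(R_W)=0$ otherwise.

For the upper bound, take $K$ from Theorem 1(a) and set

$$W=R^\circ(C)+4K^2nC^2/S^2+ne^{-S/(2K)}.$$

This gives $KI(R_W)\le S$. Regret is also trivially at most $4n$.

For the lower bound, let an $S$-proper learner have worst-case regret $\rho$, and set $W=\rho\vee R^\circ(C)$. By Theorem 1(b), either $68W>n$, or both $68W\ge ne^{-200S}$ and $136W\ge nC^2/(200S)^2$. The unconstrained lower bound gives $\rho=\Omega(\min\{n,W\})$, which finishes the proof. ∎

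**Proof of Corollary 3.** Put $R_\alpha(C)=\alpha n(C\vee1)^2/S^2$. Since $S\le n^{1/3}$, we have $R_\alpha\ge R^\circ$ for $\alpha\ge4$. With $z=S/\sqrt\alpha$,

$$I(R_\alpha)=2\log z+z\sqrt{\tfrac12+\log z}\quad\text{if }z\ge1,$$

and $I(R_\alpha)=0$ otherwise.

Taking $\alpha$ to be a large multiple of $\log S$ gives $KI(R_\alpha)\le S$, so Theorem 1(a) yields the upper bound.

Conversely, suppose $R_\alpha$ is attained with $\alpha\ge4$. Theorem 1(b) gives $\log(S/\sqrt{68\alpha})\le68\cdot200^2\alpha$, so $\log S=O(\alpha)$. If $\alpha<4$, the same argument applied to $R_4$ gives $\log S=O(1)$, while Corollary 2 at $C=1$ gives $\alpha=\Omega(1)$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.** The upper bound was proved in Appendix B.2. For the converse, take a line segment of length $\Delta$ in $\mathcal D$ and losses $\frac12\|x-y_t\|^2$ with $y_t$ on it. These satisfy A1. Projecting the learner onto the line segment increases neither loss nor movement.

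After rescaling to $[-1,1]$, we have a $(2S/\Delta)$-proper learner for the squared loss game. It attains $R_1(C)=8\Delta^{-2}R(\Delta C/2)$, and $R^\circ\le R_1\le8R/\Delta^2$. Since $I$ is nonincreasing in the profile, Theorem 1(b) gives the claim. ∎

**Proof of Theorem 5.** Here $B\le1$, by strong convexity along one coordinate. The function $r_t$ is a sum over coordinates, each term at most $\frac12$. If $R(0)>nd/e$, play a constant. Otherwise $I_d=I_d(R)\ge d$.

Run Anchored OGD in each coordinate, with separate states $(x,a,m)$ but *one shared threshold* $\lambda$. Perform Step 4 for the coordinates in turn, each starting from the value of $\lambda$ left by the previous one.

The proof of Lemma 9 applies in every coordinate with the same $\Lambda$. The intervals over which $\lambda$ is raised tile $[0,\lambda_{T+1}]$. So when we sum over coordinates, the terms $\beta(\infty)$ and $\int\Gamma$ each appear only once. Lemma 9 therefore holds for $L_1$ variation, with $4dm_1$ in place of $4m_1$ and

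$$L=nd/M+2d\log(M/m_1)+2\beta(\infty).$$

In Lemma 10, replace $n$ by $nd$ in the definitions of $\varphi$, $Q$ and $\Gamma$. Take $M=nd/(d+10Q)$ and $m_1=\min\{M,R(0)/d\}$. Again $MJ\le Q/10$, and the same calculation gives movement at most $20I_d$ and regret at most $8R(C)+11I_d$.

For the first phase, apply Lemma 11 in coordinate $k$ to the losses $z\mapsto g_t[k](z-x_t[k])+\frac12(z-x_t[k])^2$. Their gradients are at most 3, so after rescaling by 3 we use $\kappa=11/3$. Summing over coordinates and using the concavity of $R^\circ$ gives

$$\mathrm{Reg}_T(u)+11\,\mathrm{TV}(x_{1:T+1})\le Kd\,R^\circ(C/d)\le KR(C).$$

Switch phases when the movement reaches $I_d$. The overshoot is at most $2d\le2I_d$, and the argument ends as in Appendix B.2.

For the converse, use the losses $\frac12\|x-y_t\mathbf 1\|_2^2$ with $y_t\in[-B,B]$, and average the learner's coordinates. By Jensen's inequality, this is an $(S/d)$-proper learner on $[-B,B]$ that attains $C\mapsto R(dC)/d$ for squared losses. Apply the converse in Theorem 4 with $\Delta=2B$, together with the identity $I_d(R)=d\,I(R(d\,\cdot)/d)$. ∎

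## D Proofs for Section 5

**Proof of Theorem 6.** By a union bound, with probability at least $1-\delta$ we have $|\bar y_J-\bar\theta_J|\le w/\sqrt{|J|}$ for every interval $J$. We work on this event.

**Movement.** Let $J_1,\dots,J_\nu$ be the intervals that trigger moves. They are disjoint and ordered in time. Let $p_k$ be the prediction after move $k$, let $z_k=\bar\theta_{J_k}$, and put $p_0=z_0=0$.

By construction, $p_k$ lies between $p_{k-1}$ and $z_k$, so clipping is inactive. Moreover $|p_k-p_{k-1}|>w/\sqrt{|J_k|}$. The first fact gives

$$|p_k-p_{k-1}|+|p_k-z_k|=|p_{k-1}-z_k|\le|p_{k-1}-z_{k-1}|+|z_k-z_{k-1}|.$$

Telescoping yields $\mathrm{TV}(p_{0:k})\le\mathrm{TV}(z_{0:k})$. Draw $t_i$ uniformly from $J_i$. By Jensen's inequality,

$$\mathrm{TV}(z_{0:k})\le\mathbb E\,\mathrm{TV}(\theta_0,\theta_{t_1},\dots,\theta_{t_k})\le\mathrm{TV}(\theta_{0:\max J_k}).$$

This proves the first claim.

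**Number of moves.** We now have $\sum_kw/\sqrt{|J_k|}\le C$ and $\sum_k|J_k|\le n$. Convexity of $s\mapsto s^{-1/2}$ gives $\nu\le\nu_0:=n^{1/3}(C/w)^{2/3}$.

**Error.** Following the key partition of Baby and Wang (2021), split $[1,n]$ greedily into maximal bins $J$ with $|J|\,\mathrm{TV}(\theta_J)^2\le w^2$. Every bin except the last, together with the step that follows it, has variation above $w/\sqrt{2|J|}$. The same convexity argument shows that there are at most $1+2^{1/3}\nu_0$ bins.

Delete the $\nu$ rounds that trigger a move, each of which contributes at most 4 to the error. The bins then break into at most $1+2^{1/3}\nu_0+\nu$ intervals. On each such interval $J$ the prediction is a constant $x$, and the test on $J$ did not fire. Hence $|\bar\theta_J-x|\le3w/\sqrt{|J|}$, and

$$\sum_{t\in J}(\theta_t-x)^2=|J|(\bar\theta_J-x)^2+\sum_{t\in J}(\theta_t-\bar\theta_J)^2\le10w^2.$$

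Since $w\ge1$, the total error is at most $4\nu+10w^2(1+2^{1/3}\nu_0+\nu)\le10w^2+27w^2\nu_0$. ∎
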